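# A Kruskal Theorem for Gaussian Mixture Models: Identifiability and Estimation from Moments of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of moments for Gaussian mixture models (GMMs) can be run at any order without forming the moment tensors, but the order must be high enough to determine the parameters. With $m$ components and unrestricted covariances, the standard guarantee requires order $4m-2$. In this work, we prove that an absolute constant order suffices whenever the means are affinely independent. The constant does not depend on $m$, the dimension, the weights, or the covariances. More generally, we define a Kruskal rank $r$ for a GMM and prove that order $O((m/r)^2)$ distinguishes the model from every other GMM with at most $m$ components. Order $\Omega(m/r)$ can be necessary. The proof rests on a multiplicity estimate for sums of exponentials of quadratics that depends only on the ratio of the number of terms to their rank. As an application, for well-conditioned models of full rank, moment matching at one fixed order recovers all but any fixed fraction of the components from polynomially many samples. No genericity is assumed, and the components may overlap heavily.

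## 1. Introduction

The method of moments fits a GMM by making its moments agree with those of the data. Pereira, Kileel and Kolda (2022) showed how to evaluate the resulting objective and its gradient implicitly, for general covariance matrices and any order $d$. They set aside identifiability and sample efficiency. These questions govern the choice of $d$: if it is too small, a perfect fit can have the wrong parameters, and if it is too large, the moments cannot be estimated.

For symmetric CP decomposition, which is the case of zero covariances, Kruskal's theorem gives an answer. A rank condition on the components certifies uniqueness, and the order needed depends only on the ratio of the number of components to that rank. In this work, we prove a theorem of this kind for GMMs. The difficulty is that each component carries an unknown covariance with about $n^2/2$ entries, which can be chosen to cancel the contribution of the means to the moments.

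### 1.1. GMMs and Their Moments

Let $X\sim\sum_{j=1}^m\lambda_j\,\mathcal N(\mu_j,\Sigma_j)$ in $\mathbb R^n$, with positive weights and distinct components. Write $\theta=\{(\lambda_j,\mu_j,\Sigma_j)\}_{j=1}^m$. The covariances may be singular. Following Pereira et al., we work with the *augmented moment*
$$
\bar M^{(d)}(\theta)=\mathbb E\big(\bar X^{\otimes d}\big),\qquad \bar X=(X,1)\in\mathbb R^{n+1},
$$
whose entries are the moments of $X$ of order at most $d$.

### 1.2. A Kruskal Rank for GMMs

Tilting the distribution by $e^{v^\top x}$ moves the $j$th mean to $\mu_j+\Sigma_jv$. Collect the augmented tilted means in the matrix
$$
A_\theta(v)=\begin{bmatrix}\mu_1+\Sigma_1v&\cdots&\mu_m+\Sigma_mv\\ 1&\cdots&1\end{bmatrix}.
$$
The *Kruskal rank* of $\theta$ is the largest $r\le m$ such that, for some $v\in\mathbb R^n$, every $r$ columns of $A_\theta(v)$ are linearly independent. Almost every $v$ attains it.

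**Theorem (Preview of Theorem 4.1).** *There is an absolute constant $C$ with the following property. If $\theta$ has $m$ components and Kruskal rank $r$, and $d\ge C(m/r)^2$, then no other GMM with at most $m$ components has the same moments up to order $d$.*

We have $r=m$, so that a constant order suffices, whenever the means are affinely independent. The covariances can also supply the rank. For instance, $r=m$ when the means coincide and the vectors $\Sigma_jv$ are affinely independent for some $v$. For means in general position and arbitrary covariances, $r=\min(m,n+1)$, so a bounded order suffices for $m=O(n)$.

### 1.3. Applications to Parameter Estimation

Given independent samples $x_1,\dots,x_p$, the augmented problem of Pereira et al., with augmentation constant $1$, is
$$
\min_{\tilde\theta}\ \Big\|\bar M^{(d)}(\tilde\theta)-\frac1p\sum_{i=1}^p\bar x_i^{\otimes d}\Big\|^2. \tag{1}
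$$
At the order above, its minimizer over a compact parameter set is consistent and asymptotically normal (Corollary 4.3).

We also prove a finite-sample bound. For $\kappa\ge1$, let $\Theta(\kappa)$ be the set of $m$-component models with
$$
\lambda_j\ge1/\kappa,\qquad \|\mu_j\|\le1,\qquad \|\Sigma_j\|_2\le1,\qquad \max_{\|v\|\le1}\sigma_m(A_\theta(v))\ge1/\kappa,
$$
where $\sigma_m$ is the $m$th singular value.

**Theorem (Preview of Theorem 5.1 and Corollary 5.2).** *There is an absolute constant $d_0$ with the following property. Fix $\varepsilon>0$ and let $\theta\in\Theta(\kappa)$. With a number of samples polynomial in $m,n,\kappa,1/\delta$, the minimizer of (1) over $\Theta(\kappa)$ at order $d_0$ recovers all but $\varepsilon m$ components to accuracy $\delta$, with probability at least $0.99$.*

Only the degree of the polynomial depends on $\varepsilon$.

### 1.4. Approach and Tools

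Two GMMs share their first $d$ moments exactly when the difference $F=\sum_jc_je^{y_j}$ of their moment generating functions vanishes to order $d+1$ at the origin. Here the $y_j$ are quadratic polynomials. We bound this order in two steps.

First, a Wronskian argument bounds the *average* order of vanishing in the span of the terms. As a result, most terms can be found from the others, and from a few derivatives of $F$, by solving a linear system with polynomial coefficients.

Second, we restrict to a subvariety on which the remaining terms are constant. If $F$ vanishes to high order, then on this subvariety the linear system gives very good rational approximations to $b$ independent exponentials, with $b$ comparable to the rank. Rouché's theorem turns approximations of order $\ell$ into $\ell^b$ solutions of a polynomial system. Bézout's theorem bounds the number of solutions by another $b$th power. Taking $b$th roots leaves a bound that involves only the ratio of the number of terms to the rank.

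### 1.5. Related Work

For point masses, order $d$ gives uniqueness when $d(r-1)\ge2m-1$, by Kruskal (1977) and its extension by Sidiropoulos and Bro (2000). For arbitrary GMMs, order $4m-2$ suffices by the zero-counting argument of Kalai, Moitra and Valiant (2010) and Moitra and Valiant (2010). Linear growth in $m$ is unavoidable without a rank condition. See Bui (2026) for the exact order with a common unknown covariance.

The closest precedent is Hsu and Kakade (2013), who recover *spherical* mixtures with linearly independent means from three moments. Anandkumar, Hsu and Kakade (2012) treat diagonal covariances when the coordinates split into three groups on which the means have full rank. Ge, Huang and Kakade (2015) allow general covariances that are randomly perturbed, with $m=O(\sqrt n)$. Garg, Kayal and Saha (2020) and Bafna et al. (2022) decompose nondegenerate sums of powers of quadratics. These works give efficient algorithms, which we do not, but each restricts the covariances.

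Generic identifiability is studied by Améndola, Ranestad and Sturmfels (2018) and by Taveira Blomenhofer (2023). The latter shows that order six identifies a generic mixture with up to $\Theta(n^4)$ components. Those numbers are far better than ours, but they exclude an unspecified algebraic set, which may contain a given structured model. To our knowledge, no order independent of $m$ was known to identify every GMM with affinely independent means.

Wronskian bounds for vanishing sums are classical (Voorhoeve and van der Poorten, 1975; Brownawell and Masser, 1986). Kaplan, Shpilka and Tal (2026) use such bounds for worst-case uniqueness of sums of powers. They are quadratic in the number $N$ of terms, whereas our estimate is quadratic in $N/r$. Lemma 3.2 is an elementary relative of the theorem of Ax (1971). The auxiliary function in Proposition 3.1 is a Hermite–Padé form, and comparing multiplicities with Bézout numbers is a standard strategy in transcendence theory (e.g., Philippon, 1986).

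## 2. Preliminaries

Balls are closed Euclidean balls in complex space, and $\operatorname{ord}F$ is the order of vanishing of $F$ at the origin. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1. Moments and exponential sums

For $z=(x,z_{n+1})\in\mathbb C^{n+1}$, put $y_j(z)=\mu_j^\top x+\frac12x^\top\Sigma_jx+z_{n+1}$. Then
$$
\sum_{j=1}^m\lambda_je^{y_j(z)}=\sum_{k\ge0}\frac1{k!}\big\langle\bar M^{(k)}(\theta),z^{\otimes k}\big\rangle. \tag{2}
$$
For $k\le d$, the tensor $\bar M^{(k)}$ is a subtensor of $\bar M^{(d)}$. The gradients $\nabla y_j(z)$ are the columns of $A_\theta(x)$.

### 2.2. Polynomials on balls

**Lemma 2.1.** *Let $f$ be a polynomial of degree at most $k$, where $k\ge1$, and let $\mathcal B$ be a ball with center $z$ and radius $R$.*

**(A)** *$\mathcal B$ contains a ball of radius $R/(12k)$ on which $|f|\ge\frac12\max_{\mathcal B}|f|$.*

**(B)** *If $f$ has no zero in $\mathcal B$, then $\|\nabla f(z)\|\le k|f(z)|/R$, and $|f(w)|\le|f(z)|(1+\|w-z\|/R)^k$ for all $w$.*

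*Proof.* By the maximum principle on lines through $z$, enlarging the radius by the factor $1+1/k$ increases $\max|f|$ by a factor of at most $e$. Cauchy's estimate gives $\|\nabla f\|\le(ek/R)\max_{\mathcal B}|f|$ on $\mathcal B$. For (A), take a sub-ball containing a maximizer. For (B), restrict $f$ to a line through $z$ and factor it. Every root is at distance at least $R$ from $z$. ∎

### 2.3. Singular values

**Lemma 2.2.** *Let $Q\ge2$, and let $Y$ be a matrix whose norm and dimensions are at most $Q$.*

**(A)** *Suppose $k$ singular values of $Y$ are at least $1/Q$. Any set of at most $k$ columns that is empty or has least singular value at least $1/Q$ extends to $k$ columns with least singular value at least $Q^{-O(1)}$.*

**(B)** *Suppose $Y$ has a $k\times k$ minor of modulus at least $Q^{-N}$, with $k\le2N$. For each $\gamma>0$, at least $k-\gamma N$ singular values of $Y$ are at least $Q^{-3/\gamma}$.*

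*Proof.* Projecting away $k_0$ given columns is a change of rank $k_0$, so it leaves $k-k_0$ singular values that are at least $1/Q$. A matrix with $l$ columns has $j$ columns whose least singular value is at least $\sigma_j/\sqrt{1+j(l-j)}$ (Gu and Eisenstat, 1996). Apply this to the projected matrix. The old and new columns together form a block triangular matrix in an orthonormal basis, which gives (A). For (B), the product of the first $k$ singular values is at least $Q^{-N}$, and each is at most $Q$. ∎

### 2.4. Counting zeros

We use two standard theorems, with zeros counted with multiplicity.

*Rouché's theorem* (Lloyd, 1979). Let $f,\tilde f$ be holomorphic maps to $\mathbb C^b$, defined near a closed polydisc in $\mathbb C^b$. If $\|\tilde f-f\|_\infty<\|f\|_\infty$ on its boundary, then they have the same finite number of zeros inside.

*Bihomogeneous Bézout theorem* (Morgan and Sommese, 1987). Consider $n+N$ polynomial equations in $(z,g)\in\mathbb C^n\times\mathbb C^N$, the $i$th of degree at most $k_i$ in $z$ and $l_i$ in $g$. The number of isolated solutions is at most the coefficient of $h^n$ in $\prod_i(k_ih+l_i)$.

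## 3. Bounding the Order of Vanishing of Gaussian Sums

In this section, $z$ ranges over $\mathbb C^n$ for an arbitrary $n$, and "quadratic" means a complex polynomial of degree at most two.

### 3.1. A degree barrier

The following proposition is used in both main theorems. It says that a polynomial linear system of bounded degree *per dimension* cannot reproduce many exponentials accurately.

**Proposition 3.1.** *Let $\Lambda,\Gamma,b$ be positive integers, and let $Q\ge n$ be sufficiently large in terms of $\Lambda$ and $\Gamma$. On a ball $\mathcal B\subset\mathbb C^n$ of radius $1/Q$, let*
$$
\Phi(z)=M(z)g(z)+M'(z)g'(z),
$$
*where $g,g'$ are holomorphic vectors and $M,M'$ are polynomial matrices. Assume the following.*

1. *$M$ is square and $\|M^{-1}\|\le Q$ on $\mathcal B$. Row $i$ of $[M\ M']$ has degree at most $\nu_i$, where $\sum_i\nu_i\le\Gamma b$.*
2. *$g'$ is a function of a tuple $y'$ of quadratics whose Jacobian has rank $\sigma\le\Lambda b$ over $\mathbb C(z)$.*
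3. *For $j$ in a set $T$ with $|T|\le Q$, we have $g_j=c_je^{y_j}$ with $y_j$ quadratic. On $\mathcal B$, these satisfy $|g_j|\ge1/Q$ and $\|\nabla y_j\|\le Q$.*
4. *At each point of $\mathcal B$, the Jacobian of $(y_T,y')$ has $\sigma+b$ singular values that are at least $1/Q$.*

*Then $\max_{\mathcal B}\|\Phi\|\ge Q^{-C_\Lambda\Gamma}$, where $C_\Lambda$ depends only on $\Lambda$.*

*Proof.* **Step 1: a polydisc on which $g'$ is constant.** Choose the $\sigma\times\sigma$ minor of the Jacobian of $y'$ whose maximum modulus on $\mathcal B$ is largest. By Lemma 2.1(A), it stays above half of this maximum on a sub-ball of radius $Q^{-O(1)}$. Call the center of that sub-ball $z^*$.

On the sub-ball, the level sets of the $\sigma$ quadratics in the minor are locally graphs over the other $n-\sigma$ variables. Their partial derivatives have modulus at most $2$, by Cramer's rule. Continuing along rays, the level set through $z^*$ contains a graph over a ball of radius $Q^{-O(1)}$. All of $y'$ is constant on this graph, because its Jacobian has rank $\sigma$. If $\sigma=0$, take the graph to be $\mathcal B$ itself.

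The tangent space of the graph has codimension $\sigma$, and $dy'$ vanishes on it. By assumption 4, the restriction of $dy_T$ has $b$ singular values that are at least $1/Q$. Use Lemma 2.2(A) to select $b$ indices of $T$, say $1,\dots,b$. Then restrict the base of the graph to a $b$-dimensional affine subspace on which $(dy_1,\dots,dy_b)$ at $z^*$ has an inverse of norm $Q^{O(1)}$.

Second derivatives are $Q^{O(1)}$ by Cauchy's estimate. The inverse function theorem therefore gives a holomorphic map $\varphi$ into the restricted graph, defined near a polydisc $\|u\|_\infty\le\rho$, such that
$$
y_j(\varphi(u))=y_j(z^*)+u_j\quad(j\le b),\qquad Q^{-O(1)}\le\rho\le1/Q.
$$
Put $\hat g(z)=-M(z)^{-1}M'(z)g'(z^*)$. On the image of $\varphi$ we have $g-\hat g=M^{-1}\Phi$.

**Step 2: many solutions.** Set $l=9\cdot2^\Lambda$, $k=l\Gamma$, and $\ell=(k+1)(l+1)-1$. By linear algebra, there is a nonzero polynomial $R(u,w)$, of degree at most $k$ in $u$ and $l$ in $w$, such that $R(u,e^u)$ vanishes to order at least $\ell$ at zero. This nonzero function solves a constant-coefficient differential equation of order $\ell+1$, so its order is exactly $\ell$.

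Suppose that, throughout the polydisc,
$$
\big|\hat g_j(\varphi(u))/g_j(z^*)-e^{u_j}\big|\le\rho^{\ell+1}\qquad(j\le b). \tag{3}
$$
The map $u\mapsto(R(u_j,e^{u_j}))_{j\le b}$ has a zero of multiplicity $\ell^b$ at the origin. Its maximum norm on the boundary is at least $c_R\rho^\ell$. Replacing $e^{u_j}$ by $\hat g_j(\varphi(u))/g_j(z^*)$ changes each coordinate by at most $C_R\rho^{\ell+1}$. The positive constants $c_R,C_R$ depend only on $\Lambda,\Gamma$. For large $Q$, Rouché's theorem gives at least $\ell^b$ zeros of the perturbed map.

**Step 3: few solutions.** Consider the following square polynomial system in unknowns $(z,w)$:

- the $n-\sigma-b$ linear and $\sigma$ quadratic equations that define the restricted graph;
- $M(z)w+M'(z)g'(z^*)=0$;
- $R\big(y_j(z)-y_j(z^*),\,w_j/g_j(z^*)\big)=0$ for $j\le b$.

The first two groups have independent differentials along $u\mapsto(\varphi(u),\hat g(\varphi(u)))$, and this map locally parametrizes their solutions. The zeros from Step 2 are thus isolated solutions of the system, with the same multiplicities.

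By Bézout's theorem, their number is at most $2^\sigma$ times the coefficient of $h^b$ in $(l+2kh)^b\prod_i(1+\nu_ih)$. All coefficients are nonnegative, so evaluating at $h=1/\Gamma$ bounds this number by
$$
2^{\Lambda b}\,\Gamma^b(3l)^be^b=(3e\,2^\Lambda k)^b<(lk)^b<\ell^b.
$$
Hence (3) fails at some point, and there $\|\Phi\|\ge\rho^{\ell+1}/Q^2$. Since $\ell+1\le4l^2\Gamma$, the result follows. ∎

### 3.2. The average order of vanishing

Applying a differential operator multiplies an exponential by a rational function. We first check that this preserves independence of logarithmic gradients.

**Lemma 3.2.** *Let $y_0,\dots,y_s$ be polynomials whose gradients are affinely independent over $\mathbb C(z)$. For any nonzero $f_0,\dots,f_s\in\mathbb C(z)$, the vectors $\nabla y_j+\nabla f_j/f_j$ are affinely independent over $\mathbb C(z)$.*

*Proof.* Replace $y_j$ by $y_j-y_0$ and $f_j$ by $f_j/f_0$. Then $y_1,\dots,y_s$ are algebraically independent, and we must show that the forms $dy_j+df_j/f_j$, $1\le j\le s$, are linearly independent. Extend to a transcendence basis $y_1,\dots,y_n$ of $\mathbb C(z)$, so that the $f_j$ are algebraic functions of $y$.

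Near a general point of the hyperplane at infinity in $y$-space, write $y_1=t^{-q}$ and $y_i=w_it^{-q}$ for $i\ge2$. For a suitable integer $q\ge1$, Puiseux expansion on a fixed branch gives $f_j=t^{k_j}u_j(t,w)$, with $u_j$ holomorphic and nonvanishing. In these coordinates,
$$
\frac{\partial}{\partial y_1}=-t^q\Big(\frac tq\partial_t+\sum_{i\ge2}w_i\partial_{w_i}\Big),\qquad \frac{\partial}{\partial y_i}=t^q\partial_{w_i}\quad(i\ge2).
$$
Thus the matrix $\big(\partial(y_j+\log f_j)/\partial y_i\big)_{i,j\le s}$ tends to the identity as $t\to0$. ∎

**Lemma 3.3.** *Let $y_1,\dots,y_N$ be distinct quadratics vanishing at zero, and let $\phi_j=f_je^{y_j}$ with $f_j$ a nonzero quadratic. For each integer $K\ge1$, there is a set $E\subset[N]$ such that:*

**(A)** *The gradients $\nabla y_j$, $j\notin E$, have rank at most $N/K$ over $\mathbb C(z)$.*

**(B)** *The $\phi_j$, $j\in E$, are linearly independent, and the orders of vanishing of any basis of their span sum to at most $(4K+2)N$.*

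*Proof.* Choose $I_1,\dots,I_K$ in turn, each a maximal subset of the unused indices with affinely independent gradients. Let $E$ be their union. The sizes are nonincreasing, so $|I_K|\le N/K$. Any remaining gradient lies in the span of those in $I_K$, which proves (A).

Fix $j\in I_k$. Each earlier set $I_{k'}$ splits into two groups, both of which remain affinely independent when $j$ is added. Indeed, if $\nabla y_j$ lies in the affine hull of the gradients in $I_{k'}$, then its expansion has at least two nonzero coefficients, because the gradients are distinct. Put two such indices in different groups. Together with $I_k\setminus\{j\}$, this gives $2k-1$ groups.

A first-order operator with rational coefficients acts by
$$
(c_0+c^\top\nabla)(fe^y)=\big(c_0+c^\top(\nabla y+\nabla f/f)\big)fe^y.
$$
By Lemma 3.2, such an operator can annihilate the surviving terms of one group without annihilating the $j$th term, whatever their current rational prefactors. Treat the groups one after another. This yields an operator $L_j$ of order less than $2K$ with $L_j\phi_j\ne0$ and $L_j\phi_i=0$ for every other $i\in I_1\cup\dots\cup I_k$.

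The matrix $(L_j\phi_i)_{j,i\in E}$ is triangular and nonsingular. By multilinearity in its rows, there are multi-indices with $|\alpha_j|<2K$ such that
$$
\det(\partial^{\alpha_j}\phi_i)_{j,i\in E}=\Delta\,e^{\sum_{i\in E}y_i}\ne0,
$$
where $\Delta$ is a polynomial of degree at most $(2K+2)N$. Passing to a basis with orders $o_i$ multiplies this determinant by a nonzero constant and shows that its order is at least $\sum_io_i-2KN$. Its order is also at most $\deg\Delta$, which proves (B). ∎

### 3.3. The multiplicity estimate

**Theorem 3.4.** *Let $y_1,\dots,y_N$ be distinct quadratics vanishing at zero, whose gradients have rank $r\ge1$ over $\mathbb C(z)$. For any nonzero quadratics $f_1,\dots,f_N$,*
$$
\operatorname{ord}\sum_{j=1}^Nf_je^{y_j}=O\big((N/r)^2\big).
$$

*Proof.* Let $F$ be the sum and put $x=N/r\ge1$. Apply Lemma 3.3 with $K=\lceil8x\rceil$. Take a basis of the span of the $\phi_j$, $j\in E$, adapted to the filtration by order of vanishing. Its orders satisfy $\sum_io_i\le38x^2r$. With $t=\lceil304x^2\rceil$, at most $r/8$ of them are at least $t$.

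Write $\partial^\alpha\phi_j=H_{\alpha j}e^{y_j}$, so that $\deg H_{\alpha j}\le|\alpha|+2$. The matrix $(H_{\alpha j}(0))_{|\alpha|\le k,\,j\in E}$ has rank $\#\{i:o_i\le k\}$. We can therefore choose independent rows $\beta_i$ with $|\beta_i|=o_i$, one for each $o_i<t$. Then choose columns $T\subset E$ so that $M=(H_{\beta_ij})_{i,\,j\in T}$ is square and invertible at zero. We have
$$
\Phi:=(\partial^{\beta_i}F)_i=Mg+M'g',\qquad g=(e^{y_j})_{j\in T},\qquad g'=(e^{y_j})_{j\notin T}.
$$
The Jacobian of $y'=(y_j)_{j\notin T}$ has rank $\sigma\le r/8+r/8$. Put $b=\lceil r/4\rceil$. Then $\sigma\le b$, and the row degrees sum to at most $40x^2r\le\Gamma b$, where $\Gamma=\lceil160x^2\rceil$.

It remains to choose the ball. Some $r\times r$ minor of the Jacobian of $(y_1,\dots,y_N)$ is nonzero at a point $v$. This minor has degree at most $r$, so at $sv$ its modulus is at least $cs^r$ for small $s>0$. Here and below, $c,c',c''$ may depend on all the data but not on $s$. The singular values are bounded as $s\to0$, and $r-(\sigma+b)+1>r/2$. Hence the $(\sigma+b)$th singular value at $sv$ is at least $c's^2$.

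For small $s$, Proposition 3.1 now applies with $\Lambda=1$, $Q=s^{-3}$, and the ball of radius $s^3$ about $sv$. If $\operatorname{ord}F\ge t$, then $\|\Phi\|\le c''s^{\operatorname{ord}F-t}$ on that ball. Letting $s\to0$ gives $\operatorname{ord}F\le t+O(\Gamma)=O(x^2)$. ∎

## 4. Identifiability of Gaussian Mixture Models

### 4.1. Uniqueness

**Theorem 4.1.** *There is an absolute constant $C$ such that the following hold whenever $\theta$ has $m$ components and Kruskal rank $r$, and $d\ge C(m/r)^2$.*

**(A)** *If $\tilde\theta$ is any GMM with at most $m$ components and $\bar M^{(d)}(\tilde\theta)=\bar M^{(d)}(\theta)$, then $\tilde\theta=\theta$ up to relabeling.*

**(B)** *The derivative of $\bar M^{(d)}$ at $\theta$ is injective.*

*Proof.* Subtract the two generating functions (2) and collect equal exponents. If the models differ, the result $F$ has $N\ge1$ nonzero terms. Suppose $s$ of them come from components of $\theta$. The other $m-s$ components of $\theta$ have cancelled, so they occur in $\tilde\theta$. This leaves at most $s$ further components in $\tilde\theta$, and so $N\le2s$.

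The gradients of the exponents in $F$ have rank at least $\min(s,r)\ge sr/m$. By Theorem 3.4, $\operatorname{ord}F=O((m/r)^2)$. Equality of moments gives $\operatorname{ord}F>d$, a contradiction for large $C$. This proves (A).

The derivative of (2) in a nonzero direction is $\sum_j(\dot\lambda_j+\lambda_j\dot y_j)e^{y_j}$. Since $\dot y_j(0)=0$, some number $s\ge1$ of its prefactors are nonzero. The corresponding gradients again have rank at least $sr/m$, so Theorem 3.4 gives (B). ∎

The order must grow with $m/r$, already for equal covariances.

**Example 4.2.** Let $2\le r\le m$. For $s=0,\dots,2m-1$, give $\mathcal N((s,s^2,\dots,s^{r-1}),I)$ the weight $2^{2-2m}\binom{2m-1}{s}$. The even and odd values of $s$ define two $m$-component mixtures of Kruskal rank $r$. A moment of order $d$ of a component is a polynomial in $s$ of degree at most $d(r-1)$. The $(2m-1)$th finite difference annihilates it if $d(r-1)\le2m-2$, so the two mixtures agree at all such orders.

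### 4.2. Moment matching

**Corollary 4.3.** *Let $\theta$ and $d$ be as in Theorem 4.1. Minimize (1) over a compact set of $m$-component parameters with $\theta$ in its interior. Up to relabeling, the minimizer $\hat\theta$ converges almost surely to $\theta$, and $\sqrt p\,(\hat\theta-\theta)$ converges in law to a centered Gaussian vector.*

*Proof.* Consistency follows from the law of large numbers, compactness, and Theorem 4.1(A). By Theorem 4.1(B), the population objective has a positive definite Hessian at $\theta$. The minimizer near $\theta$ is therefore a smooth function of the empirical moment, and the delta method applies, as in Hansen (1982). ∎

## 5. Stability and Sample Complexity

Put $P=100mn\kappa$. For two components, write $\|y-\tilde y\|=\|\mu-\tilde\mu\|+\|\Sigma-\tilde\Sigma\|_F$.

**Theorem 5.1.** *There are absolute constants $d_0$ and $C$ with the following property. Let $\theta,\tilde\theta\in\Theta(\kappa)$ and $\varepsilon,\delta\in(0,1]$, and suppose*
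$$
\big\|\bar M^{(d_0)}(\theta)-\bar M^{(d_0)}(\tilde\theta)\big\|<(\delta/P)^{(2/\varepsilon)^C}.
$$
*Then, after relabeling, $|\lambda_j-\tilde\lambda_j|+\|y_j-\tilde y_j\|\le\delta$ for all but at most $\varepsilon m$ indices $j$.*

**Corollary 5.2.** *Let $\theta\in\Theta(\kappa)$, and let $\hat\theta$ minimize (1) over $\Theta(\kappa)$ with $d=d_0$. There is an absolute constant $C'$ such that, if $p\ge(P/\delta)^{(2/\varepsilon)^{C'}}$, the conclusion of Theorem 5.1 holds for $\theta,\hat\theta$ with probability at least $0.99$.*

*Proof.* The mean squared error of the empirical moment is at most $\mathbb E\|\bar X\|^{2d_0}/p=O(n^{d_0}/p)$. By optimality, the moments of $\hat\theta$ and $\theta$ differ by at most twice the empirical error. Apply Markov's inequality and Theorem 5.1. ∎

### 5.1. A lower bound at one scale

Distinct components of a model in $\Theta(\kappa)$ are at distance at least $1/\kappa$. Call $y_i$ and $\tilde y_j$ *partners* if their distance is less than $1/(2\kappa)$. Each component has at most one partner, so we can relabel to give partners the same index.

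If $y_j,\tilde y_j$ are partners, set $\chi_j=1$ and $\delta_j=\|y_j-\tilde y_j\|$. Otherwise set $\chi_j=0$ and $\delta_j=1$. Put $w_j=\lambda_j-\chi_j\tilde\lambda_j$, and for $I,J\subset[m]$ define
$$
G_{I,J}=\sum_{i\in I}w_ie^{y_i}-\sum_{j\in J}\tilde\lambda_j\big(e^{\tilde y_j}-\chi_je^{y_j}\big).
$$
The difference of the two generating functions is $F=G_{[m],[m]}$. We call $|w_i|$ and $\delta_j$ the *amplitudes* of the terms. Each amplitude is at most $1$, and each term is bounded on the unit ball by seven times its amplitude. Fix $\gamma=1/100$.

**Proposition 5.3.** *There is an absolute positive integer $C_*$ with the following property. Let $Q\ge P$ and $N=|I|+|J|\ge1$. Suppose the amplitudes in $G=G_{I,J}$ are positive, and all but at most $\gamma N$ of them are at least $1/Q$. Then*
$$
\max_{\|z\|\le1/Q}|G(z)|\ge Q^{-C_*}.
$$

To prove this, we write the derivatives of $G$ as a linear system. Put $U=I\cup J$ and $h[y]=(e^{-y}\partial^\alpha e^y)_{|\alpha|\le3}$. Let $W(z)$ have the columns
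$$
h[y_i]\quad(i\in U),\qquad\qquad \big(h[\tilde y_j]-\chi_jh[y_j]\big)/\delta_j\quad(j\in J).
$$
Its entries are polynomials of degree at most three. Their coefficients are $Q^{O(1)}$, however small $\delta_j$ is, because $h$ is polynomial in the parameters. Direct substitution gives $(\partial^\alpha G)_{|\alpha|\le3}=W\cdot(g,\tilde g)$, where
$$
g_i=1_{i\in I}\,w_ie^{y_i}-1_{i\in J}\,\chi_i\tilde\lambda_i(e^{\tilde y_i}-e^{y_i}),\qquad \tilde g_j=-\tilde\lambda_j\delta_je^{\tilde y_j}. \tag{4}
$$
The next lemma is proved in Appendix A.

**Lemma 5.4.** *The matrix $W$ has a minor of size at least $|U|+|J|/4-2\gamma N$ whose modulus is at least $Q^{-O(N)}$ at some point of norm at most $Q^{O(1)}$.*

*Proof of Proposition 5.3.* Call a singular value *large* if it is at least $Q^{-O(1)}$. By the definition of $\Theta(\kappa)$ and the Cauchy–Binet formula, each of $[\nabla y_i]_{i\in U}$ and $[\nabla\tilde y_j]_{j\in J}$ has a maximal minor of modulus at least $Q^{-O(N)}$ somewhere in the unit ball.

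Apply Lemma 2.1(A), on the ball $\|z\|\le1/(4Q)$, to the product of these two minors and the minor of Lemma 5.4. By Lemma 2.1(B), all three have modulus at least $Q^{-O(N)}$ at the center $z^*$ of the resulting ball. Lemma 2.2(B) then shows that, at $z^*$, all but $\gamma N$ singular values of each gradient matrix are large. By interlacing, the same holds for any subset of its columns. Also, $W(z^*)$ has at least $|U|+|J|/4-3\gamma N$ large singular values.

Using Lemma 2.2(A), select well-conditioned columns of $W(z^*)$. First take at least $|U|-\gamma N$ of the columns $h[y_i]$, and then extend to at least $|U|+|J|/4-3\gamma N$ columns in total. Select rows to obtain a square submatrix $M$ with $\|M(z^*)^{-1}\|\le Q^{O(1)}$.

The functions (4) for the unselected columns form $g'$. Let $y'$ contain $y_i,\tilde y_i$ for each unselected $g_i$, and $\tilde y_j$ for each unselected $\tilde g_j$. Its Jacobian has rank
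$$
\sigma\le\tfrac34|J|+4\gamma N.
$$

The functions $g_i$ with $i\in I\setminus J$, and all the $\tilde g_j$, are constant multiples of exponentials. Let $T$ consist of those that are selected and have amplitude at least $1/Q$. The unselected ones have their exponents in $y'$. Since $|I\setminus J|\ge N-2|J|$, the Jacobian of $(y_T,y')$ has at least $\max(N-2|J|,|J|)-2\gamma N$ large singular values. This exceeds $\sigma$ by at least
$$
\max\big(N-\tfrac{11}4|J|,\ \tfrac14|J|\big)-6\gamma N\ \ge\ \tfrac1{12}N-6\gamma N\ \ge\ \tfrac1{50}N.
$$

All these bounds persist on a ball of radius $Q^{-O(1)}$ about $z^*$. Apply Proposition 3.1 with $b=\lceil N/50\rceil$, $\Lambda=50$, $\Gamma=300$, and a fixed power of $Q$ in place of $Q$. It shows that some derivative of $G$ of order at most three has modulus at least $Q^{-O(1)}$ at a point of norm at most $1/(2Q)$. Cauchy's estimate completes the proof. ∎

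### 5.2. Choosing the scale

*Proof of Theorem 5.1.* Take $d_0=C_*+1$, and let $\eta$ be the distance between the two augmented moments. Define $Q_0=P/\delta$ and $Q_{k+1}=Q_k^{C_*+2}$. Let $N_k\le2m$ count the amplitudes in $F$ that are at least $1/Q_k$.

Suppose the conclusion fails. Then more than $\varepsilon m$ indices have $\max(|w_j|,\delta_j)\ge\delta/2$, so $N_0>\varepsilon m$. Hence $N_{k+1}\le(1+\gamma)N_k$ for some $k=O(\log(2/\varepsilon))$. Put $Q=Q_k$, and let $G$ consist of the terms with amplitude at least $1/Q_{k+1}$. Proposition 5.3 applies to $G$.

On $\|z\|\le1/Q$, the omitted terms contribute at most $14m/Q_{k+1}\le Q^{-C_*-1}$. By (2), the Taylor polynomial of $F$ of degree $d_0$ has modulus at most $3\eta$. Since $|F|\le14m$ on the unit ball, the Taylor remainder is at most $28mQ^{-d_0-1}\le Q^{-C_*-1}$. Therefore
$$
Q^{-C_*}\le3\eta+2Q^{-C_*-1}.
$$
It follows that $\eta\ge1/Q_{k+1}=(\delta/P)^{(C_*+2)^{k+1}}$. For large $C$, this contradicts the hypothesis. ∎

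## 6. Conclusions

The moment order needed to identify a GMM is controlled by the ratio of its number of components to its Kruskal rank, as it is for CP decomposition. In particular, no choice of covariances can hide a mixture with affinely independent means from a fixed number of moments. This gives deterministic conditions under which implicit moment matching has the correct global minimizer.

Three gaps remain. First, our constants are very large, so the results do not certify the small orders used in practice. The best constant for $r=m$ is unknown. Second, the optimal order lies between $\Omega(m/r)$ and $O((m/r)^2)$. Our argument works over $\mathbb C$ and does not use the real structure behind the linear bound $4m-2$. Third, the estimation results concern global minimizers of (1), and we make no claim about the time needed to find them.

## Appendix A. Supporting Lemmas and Technical Proofs

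### A.1. Proof of Lemma 5.4

We annihilate most components of one mixture with a second-order operator, and then separate many components of the other with one more derivative. We work far from the origin, where logarithmic derivatives of the rational prefactors are small.

Let $\tau=Q^{C_0}$, where $C_0\ge1$ is a sufficiently large absolute constant. Implied constants in this proof do not depend on $C_0$. We construct nested balls $\mathcal B_0\supset\mathcal B_1\supset\mathcal B_2$ inside $\|z\|\le\tau$, each of radius at least $\tau Q^{-O(1)}$. Write $a_i=\nabla y_i$ and $\tilde a_j=\nabla\tilde y_j$. The last coordinate of each is $1$.

**Step 1: annihilating operators.** Let $D_k$ be the largest modulus of a $k\times k$ minor of $[a_i]_{i\in U}$ on $\|z\|\le\tau$, with $D_0=1$. We have $D_{|U|}\ge Q^{-O(|U|)}$ and $D_k\le\tau^{O(k)}$. Multiplying the last $\lceil\gamma|U|\rceil$ ratios $D_k/D_{k-1}$ shows that one of them is at least $\tau^{-O(1)}$. Fix this $k$, so that $k>|U|-\gamma N$.

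Choose a submatrix $A_0$ attaining $D_k$, and let $U_0$ be its set of columns. Lemma 2.1(A) and Cramer's rule give a ball $\mathcal B_0$ on which
$$
D_k/2\le|\det A_0|\le D_k,\qquad\|A_0^{-1}\|\le\tau^{O(1)}.
$$
The rows of $A_0^{-1}$ define vector fields $L_i$, $i\in U_0$, with $L_iy_{i'}=1_{i=i'}$ for $i'\in U_0$. Each of the operators
$$
\partial_l-\sum_{i\in U_0}(\partial_ly_i)L_i,\qquad\quad(\partial_l-\partial_ly_i)\circ L_i\qquad(l\in[n+1],\ i\in U_0) \tag{5}
$$
annihilates $e^{y_{i'}}$ for every $i'\in U_0$. Their coefficients, and the first derivatives of those coefficients, are $\tau^{O(1)}$ on $\mathcal B_0$.

**Step 2: the other components survive.** Put $J_0=J\cap U_0$, so that $|J_0|\ge|J|-\gamma N$. For $j\in J_0$, let $c_{ij}=L_i\tilde y_j$. The operators (5) multiply $e^{\tilde y_j}$ by the coordinates of the vectors
$$
\xi_j=\tilde a_j-\sum_{i\in U_0}c_{ij}a_i,\qquad \zeta_{ij}=\nabla c_{ij}+c_{ij}(\tilde a_j-a_i).
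$$
For each pair $(i,j)$, choose the coordinate of $\tilde a_j-a_i$ with the largest coefficient vector. Apply Lemma 2.1(A) to the product of these coordinates and of the nonzero polynomials $c_{ij}\det A_0$. This gives a ball $\mathcal B_1$ on which none of them vanishes. At its center, Lemma 2.1(B) yields
$$
\|\nabla c_{ij}\|\le Q^{O(1)}|c_{ij}|/\tau,\qquad\|\tilde a_j-a_i\|\ge Q^{-O(1)}\|\tilde y_j-y_i\|.
$$
For large $C_0$, it follows that $\|\zeta_{ij}\|\ge Q^{-O(1)}|c_{ij}|$ unless $y_i,\tilde y_j$ are partners.

The last coordinate of $\xi_j$ is $\xi_j^0=1-\sum_ic_{ij}$. If $\chi_j=0$, this shows that $\xi_j$ or some $\zeta_{ij}$ has norm at least $Q^{-O(1)}$. If $\chi_j=1$, use instead the identity
$$
\tilde a_j-a_j=\xi_j-\xi_j^0a_j+\sum_{i\ne j}c_{ij}(a_i-a_j),
$$
whose left side has norm at least $\delta_jQ^{-O(1)}$. In both cases, one of the operators (5) multiplies $e^{\tilde y_j}$ by a number of modulus at least $\delta_j\tau^{-O(1)}$.

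There are $Q^{O(1)}$ operators and indices. By a union bound, a random linear combination of the operators with a unit coefficient vector has this property for all $j\in J_0$ with positive probability. Fix such a combination $L$, and put
$$
f_j=\delta_j^{-1}e^{-\tilde y_j}Le^{\tilde y_j}.
$$
Then $|f_j|\ge\tau^{-O(1)}$ at the center of $\mathcal B_1$. Since $Le^{y_j}=0$, the function $f_j$ is the product of the coefficient row of $L$ with the column of $W$ indexed by $j\in J$. Hence $|f_j|\le\tau^{O(1)}$ throughout $\mathcal B_1$.

**Step 3: one more derivative.** Each $f_j(\det A_0)^2$ is a polynomial of degree $O(m)$. Apply Lemma 2.1(A) to their product. Since $|\det A_0|$ varies by a factor of at most two, we obtain a sub-ball on which $\prod_{j\in J_0}|f_j|\ge\tau^{-O(N)}$. By the upper bound on each factor, every subproduct is also at least $\tau^{-O(N)}$ there.

Choose a maximal minor of $\tilde A=[\tilde a_j]_{j\in J_0}$ with modulus at least $Q^{-O(|J_0|)}$ at a point of the unit ball. Shrink once more, to a ball $\mathcal B_2$ on which this minor has no zero. We evaluate everything below at the center of $\mathcal B_2$.

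By Lemma 2.1(B), the singular values of $\tilde A$ have product at least $Q^{-O(|J_0|)}$, and $\|\nabla f_j/f_j\|\le Q^{O(1)}/\tau$. Each singular value is at most $Q\tau$. If exactly $q$ of them are at least $\tau^{-1/2}$, then
$$
\tau^{(3q-|J_0|)/2}\ge Q^{-O(|J_0|)}.
$$
For large $C_0$, this forces $q\ge|J_0|/4$. Moreover, the perturbed matrix $B=[\tilde a_j+\nabla f_j/f_j]_{j\in J_0}$ has $q$ singular values that are at least $\tau^{-1/2}/2$. By the Cauchy–Binet formula, $B$ has a $q\times q$ minor of modulus at least $\tau^{-O(N)}$.

Let $Z$ be the matrix whose rows are the coefficients of the operators $L_i$ and $\partial_l\circ L$. These have order at most three, and $\|Z\|\le\tau^{O(1)}$. On the columns indexed by $U_0$ and $J_0$, the product $ZW$ is
$$
\begin{bmatrix}\mathrm{Id}_k&*\\0&B\operatorname{diag}(f_j)\end{bmatrix}.
$$
Thus $ZW$ has a minor of size $k+q$ and modulus at least $\tau^{-O(N)}$. By the Cauchy–Binet formula, so does $W$. Finally, $k+q\ge|U|+|J|/4-2\gamma N$, and $\tau$ is a fixed power of $Q$. ∎
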